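# Sharp Second-Order Guarantees for EXTRA under Independent Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** EXTRA minimizes a sum of smooth, possibly non-convex functions over a network. Its auxiliary variable starts at zero, so randomizing the agents' starting points does not make the usual stable-manifold argument applicable. We determine when this randomization suffices to avoid strict saddle points. For every admissible pair of mixing matrices we give a spectral threshold such that i) up to the threshold, within the standard range $\alpha\le\lambda_{\min}(V)/L$, EXTRA almost surely avoids consensual strict saddle points; and ii) above it, there is a smooth problem on which an open set of initializations converges to a nondegenerate saddle. The threshold can be arbitrarily many times larger than the one for a common random start. We also obtain almost sure convergence to second-order stationary points on a step-size range at least seven times as large as that of Qin and Pu. For the standard choice of mixing matrices this range is optimal on every network.

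## I. Introduction

Many problems in learning, estimation and control take the form

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

where the smooth, possibly non-convex function $f_i$ is known only to agent $i$. The $m\ge2$ agents exchange information along the edges of a connected undirected graph.

With a constant step-size, distributed gradient descent [3] generally does not reach consensus. EXTRA [2] and gradient tracking [4] remove this bias. Given mixing matrices $W,V$ and a step-size $\alpha>0$, EXTRA performs

$$\begin{aligned}
x_i^1&=\textstyle\sum_jW_{ij}x_j^0-\alpha\nabla f_i(x_i^0),\\
x_i^{k+2}&=x_i^{k+1}+\textstyle\sum_jW_{ij}x_j^{k+1}-\sum_jV_{ij}x_j^k-\alpha[\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)].
\end{aligned}\tag{2}$$

First-order rates for such methods on non-convex problems are given by Alghunaim and Yuan [5]. Second-order guarantees usually rest on the stable-manifold argument of Lee et al. [6], which needs the whole state to be random. Accordingly, Hong, Lee and Razaviyayn [7] randomize both primal and dual variables, and Daneshmand, Scutari and Kungurtsev [8] randomize the tracking variable as well as the iterates. Tziotis et al. [9] add perturbations during the run. Centralized methods with memory meet the same obstacle, which [10], [11] bypass with an extra perturbation.

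The closest work is by Qin and Pu [1]. Their Theorem 3.2 states that EXTRA, with only the starting points random, almost surely approaches the consensual second-order stationary points if

$$\alpha<\min\Big\{\frac{1-r^2}{6L^4+6L^3+48L+1},\ \frac{\lambda_{\min}(V)}{L}\Big\}.\tag{3}$$

Here $L$ is the gradient Lipschitz constant and $r$ is the spectral radius of the disagreement dynamics. Their Proposition 4.1 asserts saddle avoidance for all $\alpha<\lambda_{\min}(V)/L$. Its proof uses the fact that the stable set is null in the state space. The initial states of (2), however, also form a null set, so the conclusion does not follow. We show that the proposition is false in general and find its exact range of validity.

1. Theorem 3.2 proves saddle avoidance up to an explicit threshold, endpoint included. With the supporting Theorem 3.1, it gives almost sure convergence to a second-order stationary point on a range at least seven times as large as (3). The gain is unbounded as $V$ approaches $W\succ0$, even at fixed $L$.
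2. Theorem 3.3 shows that the threshold cannot be increased on any network, even if all agents start independently.
3. Both theorems cover randomization of any set of network modes containing the consensus mode. In particular, independent starts can guarantee avoidance even when $\alpha L\gg1-r$, where consensus is not the faster time scale and a common random start can fail.

Section II gives the assumptions, Section III the results and Section IV the proofs. Section V evaluates the thresholds and explains why two of our hypotheses differ from those of [1].

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector and $e_i$ for coordinate vectors. An $m\times m$ matrix acts on $(\mathbb R^n)^m$ through its Kronecker product with $I_n$. For $\mathbf x\in(\mathbb R^n)^m$, put $\bar{\mathbf x}=\frac1m\mathbf 1\mathbf 1^\top\mathbf x$ and $\tilde{\mathbf x}=\mathbf x-\bar{\mathbf x}$. The space $\ell^2_\rho$ consists of the sequences with $\|w\|_\rho^2=\sum_{k\ge0}\rho^{-2k}\|w^k\|^2<\infty$. The shift $(Sw)^k=w^{k+1}$ has norm $\rho$ on it. Constants $C$ do not depend on $k$.

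## II. Assumptions and Supporting Results

### A. Definitions and Assumptions

**Assumption 2.1 (Objective).** Each $f_i$ is $C^2$ with $L$-Lipschitz gradient, and $f$ is coercive.

**Assumption 2.2 (Mixing matrices, as in [1]).** $W$ is symmetric and supported on the graph, $-I\prec W\preceq I$, and $\ker(I-W)=\operatorname{span}\{\mathbf 1\}$. Moreover, $V=\theta I+(1-\theta)W\succ0$ with $\theta\in(0,\frac12]$.

The standard choice [2] is $\theta=\frac12$. The next assumption is used only to make the iterates converge to a single point.

**Assumption 2.3 (Critical set).** Either $f$ has countably many critical points, or near each critical point $x^*$ it satisfies a Łojasiewicz inequality $|f(x)-f(x^*)|^\vartheta\le C\|\nabla f(x)\|$ with $\vartheta\in[\frac12,1)$.

Every real-analytic $f$ satisfies this assumption.

**Definition 2.1.** A point $\mathbf 1\otimes x$ is *consensual first-order stationary* if $\nabla f(x)=0$. Such a point is *consensual second-order stationary* if $\nabla^2f(x)\succeq0$, and is a *consensual strict saddle* otherwise.

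Let $1=\omega_1>\omega_2\ge\dots\ge\omega_m$ be the eigenvalues of $W$, with orthonormal eigenvectors $q_j$ and $q_1=\mathbf 1/\sqrt m$.

**Definition 2.2.** Let $\{1\}\subseteq\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal U=\operatorname{span}\{q_j:j\in\mathcal I\}\otimes\mathbb R^n$. The initialization $\mathbf x^0$ is *$\mathcal I$-random* if, conditionally on its component in $\mathcal U^\perp$, its component in $\mathcal U$ has a density on $\mathcal U$.

The main case is $\mathcal I=\{1,\dots,m\}$, which includes agents drawing independently from densities. We label it "ind". The case $\mathcal I=\{1\}$ includes a shared random starting point and is labelled "sh".

### B. Algorithm Review and Supporting Results

Put $F(\mathbf x)=\sum_if_i(x_i)$ and $B=V-W$. As in [1], iteration (2) is equivalent to

$$\mathbf x^{k+1}=W\mathbf x^k+\mathbf y^k-\alpha\nabla F(\mathbf x^k),\qquad \mathbf y^{k+1}=\mathbf y^k-B\mathbf x^k,\qquad \mathbf y^0=0.\tag{4}$$

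Its Jacobian is $A(\nabla^2F(\mathbf x))$, where

$$A(H)=\begin{bmatrix}W-\alpha H&I\\-B&I\end{bmatrix}.$$

Treating the Hessian term as an input $w$ gives the linear system

$$\xi^{k+1}=W\xi^k+\eta^k-w^k,\qquad \eta^{k+1}=\eta^k-B\xi^k.\tag{5}$$

Let $\kappa_j=1-\omega_j$, $b_j=\theta\kappa_j$ and $v_j=\omega_j+b_j$, and let $\gamma=\kappa_2$ be the spectral gap. The components of $(\xi,\eta,w)$ along $q_j$, called *mode $j$*, satisfy

$$c_{k+1}=\omega_jc_k+d_k-u_k,\qquad d_{k+1}=d_k-b_jc_k.\tag{6}$$

The transfer function from $u$ to $c$ is $-1/\phi_j$, where

$$p_j(z)=z^2-(1+\omega_j)z+v_j,\qquad \phi_j(z)=\frac{p_j(z)}{z-1}=z-1+\kappa_j+\frac{b_j}{z-1}.$$

In particular, $\phi_1(z)=z-1$.

For $j\ge2$, the roots of $p_j$ have positive sum and product $v_j\in(0,1)$, and $p_j(1)=b_j>0$. Hence they lie in the open unit disc and have positive real part. They are non-real exactly when $\kappa_j<4\theta$. Denote their moduli by $r_j^-\le r_j^+$. The number $r$ in (3), written $\lambda_1(\mathbf P)$ in [1], is $\max_{j\ge2}r_j^+$.

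## III. Main Results

### A. Properties of Mixing Matrices

Let $r_{\mathcal I}$ be the largest of the numbers $r_j^-$ for $j\in\mathcal I\setminus\{1\}$ and $r_j^+$ for $j\notin\mathcal I$. Thus randomizing a mode removes its larger root from consideration. Define

$$\Gamma(\rho)=\min_{1\le j\le m}\ \min_{|z|=\rho}|\phi_j(z)|,\qquad \tau_{\mathcal I}=\max_{r_{\mathcal I}\le\rho<1}\Gamma(\rho).\tag{7}$$

The function $\Gamma$ is continuous, vanishes at $r_{\mathcal I}$, is positive on $(r,1)$ and is at most $1-\rho$. So the maximum is positive and is attained at some $\rho>r_{\mathcal I}$.

For first-order convergence, let $\beta_1$ and $\beta_2$ be the maxima of $|z-1|/|p_j(z)|$ and $1/|p_j(z)|$ over $|z|=1$ and $j\ge2$. We use the following condition on $a=\alpha L$:

$$0<a<2,\qquad (a\beta_1)^2+\Big(\frac{a^2\beta_2}{1-a/2}\Big)^2<1.\tag{8}$$

**Lemma 3.1.** Let Assumption 2.2 hold.

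1. $(1-1/\sqrt2)(1-r)\le\tau_{\rm sh}\le1-r$ and $\tau_{\rm sh}\le\tau_{\mathcal I}\le\tau_{\rm ind}$. If $\theta=\frac12$ or $\gamma\le2\theta$, then $\tau_{\rm sh}=\tau_{\rm ind}$.
2. If $\theta=\frac12$ and $\gamma\le1$, then $\gamma/6\le\tau_{\rm ind}\le\gamma/(3+\sqrt{9-2\gamma})$.
3. If $\gamma\ge9\theta$, then $\tau_{\rm ind}=\frac14\big(\gamma+\sqrt{\gamma^2-8\theta\gamma}\big)$, whereas $\tau_{\rm sh}\le1-r\le2\theta$.
4. Condition (8) holds for $0<a\le1.04\,\tau_{\rm sh}$. If $\gamma\ge9\theta$, it also holds for $0<a\le\frac12\sqrt{\theta\gamma}$.

### B. Convergence Guarantees of EXTRA

We begin with a supporting first-order result. Rates of this type are known [5], but we need a step-size condition that reaches $\tau_{\rm sh}$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $a=\alpha L$ satisfy (8). For every $\mathbf x^0$, the iterates are bounded and

$$\sum_{k\ge0}\Big(\|\tilde{\mathbf x}^k\|^2+\Big\|\sum_i\nabla f_i(x_i^k)\Big\|^2\Big)<\infty.$$

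In particular, the mean of the first $k$ terms is $O(1/k)$. Under Assumption 2.3, $\mathbf x^k$ converges to a consensual first-order stationary point.

The next two theorems are the main results.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, and let $\mathbf x^0$ be $\mathcal I$-random. Suppose that

$$\alpha L\le\min\{\tau_{\mathcal I},\lambda_{\min}(V)\}\qquad\text{or}\qquad\alpha L\le\tau_{\rm sh}.\tag{9}$$

Then the probability that $\mathbf x^k$ converges to a consensual strict saddle is zero. If Assumption 2.3 and (8) also hold, then $\mathbf x^k$ converges almost surely to a consensual second-order stationary point.

**Theorem 3.3.** Fix any $W,V$ satisfying Assumption 2.2, any $\mathcal I$, and any $\alpha,L>0$ with $\alpha L>\tau_{\mathcal I}$. There are coercive $C^\infty$ functions $f_i:\mathbb R^5\to\mathbb R$ with $L$-Lipschitz gradients such that:

1. $f$ has exactly three critical points, all nondegenerate: two minimizers and a strict saddle at $0$;
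2. EXTRA converges to $0$ from every $\mathbf x^0$ in a nonempty open subset of $\mathcal U$.

For $\mathcal I=\{1,\dots,m\}$, this set is open in $(\mathbb R^5)^m$.

**Corollary 3.1.** Let Assumption 2.2 hold with $\theta=\frac12$ or $\gamma\le2\theta$. EXTRA converges almost surely to a consensual second-order stationary point, for every problem satisfying Assumptions 2.1 and 2.3 and every initial density, if and only if $\alpha L\le\tau_{\rm ind}$.

This follows from the two theorems and parts 1 and 4 of Lemma 3.1.

**Remark 1 (Comparison).** Condition (3) implies $\alpha L<(1-r)/24$, and $24(1-1/\sqrt2)>7$. So the full conclusion of Theorem 3.2 always holds on a range at least seven times as large. If $\gamma\ge9\theta$ and $\mathbf x^0$ has a density, it holds for $\alpha L\le\min\{\frac12\sqrt{\theta\gamma},\lambda_{\min}(V)\}$, whereas (3) requires $\alpha L<\theta/12$.

**Remark 2 (Scope).** Saddle avoidance is decided on the entire range $\alpha L<\lambda_{\min}(V)$ considered in [1]. Outside that range, we leave open the window $\max\{\tau_{\rm sh},\lambda_{\min}(V)\}<\alpha L\le\tau_{\mathcal I}$. This window is empty in the setting of Corollary 3.1. It is also empty when $V\succeq I/2$, since $r_j^-\ge v_j$ then gives $\tau_{\mathcal I}\le\frac12$. We do not claim that (8) is sharp. The functions in Theorem 3.3 depend on $\alpha$.

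## IV. Proofs

### A. Proof of Lemma 3.1

Call $t\in(0,1)$ *good for $j$* if $|p_j(z)|\ge t|z-1|$ whenever $|z|\ge1-t$. Any smaller $t$ is then good too. By the maximum principle for $1/\phi_j$, the number $\tau=\tau_{\rm sh}$ is the largest $t$ that is good for all $j\ge2$.

For $0<h<\tau$, the roots of $p_j(z)-h(z-1)$ therefore lie in $|z|<1-\tau$. Their product is $v_j+h$, so

$$v_j+\tau\le(1-\tau)^2.\tag{10}$$

*Part 1.* Put $\varrho=r_j^+$, $z=Re^{i\psi}$ and $D=R-\varrho>0$. We claim that $|p_j(z)|\ge D|z-\varrho|$. This is clear for real roots. For roots $\varrho e^{\pm i\psi_0}$, which have $\cos\psi_0>0$,

$$\begin{aligned}|p_j(z)|^2&=\prod_\pm\big[D^2+2R\varrho(1-\cos(\psi\pm\psi_0))\big]\\&\ge D^2\big[D^2+4R\varrho(1-\cos\psi\cos\psi_0)\big]\ge D^2|z-\varrho|^2.\end{aligned}$$

If $D\ge(1-\varrho)/\sqrt2$, then $|z-1|\le(1+\sqrt2)|z-\varrho|$. Hence $(1-1/\sqrt2)(1-r_j^+)$ is good for $j$. The other inequalities follow from (7).

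If $\theta=\frac12$, all roots for $j\ge2$ are non-real. If $\gamma\le2\theta$, the roots of $p_2$ are non-real with modulus $\sqrt{v_2}\ge1-\theta$, while real roots of $p_j=(z-1)^2+\kappa_j(z-1+\theta)$ are less than $1-\theta$. In both cases $r_{\rm ind}=r_{\rm sh}=\sqrt{v_2}$.

*Part 2.* The upper bound is (10) with $v_2=1-\gamma/2$. For the lower bound, drop the index $j$ and note that $b+v=1$. With $T=|z-1|^2$, expansion gives $|p(z)|^2=v(T-b)^2+b(|z|^2-v)^2$. Minimizing over $T$,

$$|p(z)|^2-t^2T\ge b\big[(|z|^2-v)^2-t^2\big]-\frac{t^4}{4v}.\tag{11}$$

For $t=b/3$ and $|z|\ge1-t$ we have $|z|^2-v\ge t+t^2$, so the right side is at least $t^4(6-\frac1{4v})$. Thus $b/3\ge\gamma/6$ is good if $v\ge\frac1{24}$. Otherwise, Part 1 supplies the good value $(1-1/\sqrt2)(1-\sqrt v)>\frac16$.

*Part 3.* All roots are real. With $s=1-\rho$ we have $\phi_j(\rho)=\kappa_j(1-\theta/s)-s$, which is positive exactly when $r_j^-<\rho<r_j^+$. If it is positive for $j=2$, then $\phi_j(\rho)\ge\phi_2(\rho)$ for all $j\ge2$. Hence $r_{\rm ind}=r_2^-$.

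For such $\rho$, both $|z-r_j^-|$ and $|z-r_j^+|/|z-1|$ attain their minimum over $|z|=\rho$ at $z=\rho$. Therefore

$$\Gamma(\rho)=\min\{s,\ \gamma-s-\theta\gamma/s\}.$$

The two entries agree at $s^*=\frac14(\gamma+\sqrt{\gamma^2-8\theta\gamma})\ge\gamma/3\ge\sqrt{\theta\gamma}$, and the second decreases for $s\ge\sqrt{\theta\gamma}$. So the maximum over these $\rho$ is $s^*$. For $\rho\ge r_2^+$ we have $\Gamma(\rho)\le1-r_2^+\le2\theta<s^*$.

*Part 4.* For $z=e^{i\psi}$,

$$p_j(z)/z=(1+v_j)\cos\psi-(1+\omega_j)+i(1-v_j)\sin\psi.$$

If $\cos\psi\ge0$, then $|\sin\psi|\ge|z-1|/2$. If $\cos\psi<0$, then $|p_j(z)|\ge1-v_j$. Hence $\beta_1\le2/(1-v_2)$. By (10), $\tau<\frac12$ and $1-v_2\ge\frac52\tau$, so $\tau\beta_1\le\frac45$.

Now put $\rho=1-\tau$. On $|z|=\rho$ we have $|z-\rho^2|=\rho|z-1|$, so $\tau z(z-\rho^2)/(\rho^2p_j(z))$ has modulus at most one there. It is holomorphic outside this circle, including at infinity. The maximum principle gives $|p_j(z)|\ge\tau(1-\rho^2)/\rho^2\ge2\tau^2/\rho$ on $|z|=1$. For $a\le1.04\tau$ we have $1-a/2\ge\rho$, so the sum in (8) is at most $0.832^2+0.541^2<1$.

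If $\gamma\ge9\theta$, then $\theta<\frac29$, and $\beta_2=1/(\theta\gamma)$ because all roots are positive. For $a\le\frac12\sqrt{\theta\gamma}<\frac13$, the sum is at most $(3/7)^2+(3/10)^2<1$. ∎

### B. Proof of Theorem 3.1

As in [5], we center the gradients at the average iterate. Put $g^k=\nabla F(\mathbf x^k)$, $h^k=\nabla F(\bar{\mathbf x}^k)$, $e^k=g^k-h^k$ and $c=1-a/2$. Then

$$\bar{\mathbf x}^{k+1}=\bar{\mathbf x}^k-\alpha\bar g^k,\qquad\|e^k\|\le L\|\tilde{\mathbf x}^k\|,\qquad\|h^{k+1}-h^k\|\le a\|\bar g^k\|.$$

The descent lemma gives

$$F(\bar{\mathbf x}^{k+1})-F(\bar{\mathbf x}^k)\le\alpha\langle\bar e^k,\bar g^k\rangle-\alpha c\|\bar g^k\|^2\le\frac{\alpha}{2c}\big(\|\bar e^k\|^2-c^2\|\bar g^k\|^2\big).\tag{12}$$

In mode $j\ge2$, recursion (2) reads $p_j(S)\mathbf x=-\alpha(S-1)e-\alpha(S-1)h$. Its solution is the sum of a homogeneous solution, the response of $(z-1)/p_j$ to $-\alpha e$, and the response of $1/p_j$ to $-\alpha(S-1)h$.

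Choose $\nu\in(r,1)$ so close to $1$ that (8) still holds for the corresponding maxima $\beta_1',\beta_2'$ over $|z|=\nu$. Let $\|\cdot\|_{\nu,k}$ be the $\ell^2_\nu$ norm restricted to times less than $k$. Parseval's identity and causality give

$$L\|\tilde{\mathbf x}\|_{\nu,k}\le C+a\beta_1'\|\tilde e\|_{\nu,k}+a^2\beta_2'\|\bar g\|_{\nu,k}.$$

By (8) and the Cauchy–Schwarz and Young inequalities, there are $\varepsilon\in(0,1)$ and $C_0$ such that, for all $k$,

$$Z_k:=\nu^{2k-2}\Big[C_0+(1-\varepsilon)\big(\|\tilde e\|_{\nu,k}^2+c^2\|\bar g\|_{\nu,k}^2\big)-(1+\varepsilon)L^2\|\tilde{\mathbf x}\|_{\nu,k}^2\Big]\ge0.$$

This sequence satisfies

$$Z_{k+1}=\nu^2Z_k+(1-\varepsilon)(\|\tilde e^k\|^2+c^2\|\bar g^k\|^2)-(1+\varepsilon)L^2\|\tilde{\mathbf x}^k\|^2.$$

Let $\Phi_k=\frac{2c}\alpha F(\bar{\mathbf x}^k)+Z_k$ and $R_k^2=\|\tilde{\mathbf x}^k\|^2+\|\bar g^k\|^2+Z_k$. From (12) and $\|\bar e^k\|^2+\|\tilde e^k\|^2\le L^2\|\tilde{\mathbf x}^k\|^2$ we obtain, for some $\varepsilon'>0$,

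$$\Phi_{k+1}\le\Phi_k-\varepsilon'R_k^2.$$

Coercivity now gives boundedness and $\sum R_k^2<\infty$.

The limit set of the average iterate is compact, and it is connected because the steps tend to zero. It consists of critical points, and $f$ is constant on it. If it is countable, it is a single point.

In the Łojasiewicz case we use the standard finite-length argument [12]. Let $D_k=\Phi_k-\lim_l\Phi_l$. The gradient of $f$ at the average iterate is $O(R_k)$. A finite cover of the limit set therefore gives $\vartheta\in[\frac12,1)$ with $D_k^\vartheta\le CR_k$ for large $k$. If some $D_k$ vanishes, then $R_l=0$ for $l\ge k$. Otherwise, concavity gives

$$D_k^{1-\vartheta}-D_{k+1}^{1-\vartheta}\ge(1-\vartheta)\varepsilon'R_k/C.$$

Thus $\sum R_k<\infty$ and the iterates converge. ∎

### C. Proof of Theorem 3.2

Frequency conditions on a shifted contour are a classical tool for separating growth rates; see Smith [13] and the dominance theory of [14]. Separation alone does not locate the subspace of initial states relative to the stable set. The following lemma supplies that information.

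Put $a=\alpha L$. If $a\le\tau_{\rm sh}$, let $\rho$ attain $\tau_{\rm sh}$ in (7). Otherwise let $\rho$ attain $\tau_{\mathcal I}$. In both cases $\rho>r_{\mathcal I}$ and $a\le\Gamma(\rho)\le s:=1-\rho$.

**Lemma 4.1.** Under (9), for every nonzero $w\in\ell^2_\rho$, system (5) has a solution in $\ell^2_\rho$ with $\xi^0\in\mathcal U$, $\eta^0=0$ and $a\|\xi\|_\rho<\|w\|_\rho$.

*Proof.* It suffices to treat (6) with a scalar input $u\neq0$. Components with zero input are given the zero solution.

*Case 1: $j=1$.* Take $d=0$ and $c=\sum_{l\ge0}S^lu$. We have $\|S^lu\|_\rho\le\rho^l\|u\|_\rho$, strictly for large $l$. Hence $\|c\|_\rho<\|u\|_\rho/s$.

*Case 2: $j\ge2$ and $r_j^+<\rho$.* Take $c_0=d_0=0$. On $|z|=\rho$, the trigonometric polynomial $|p_j|^2-a^2|z-1|^2$ is nonnegative. It has degree two since $v_j>0$, so it is positive almost everywhere. Parseval's identity gives the claim.

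*Case 3: $j\ge2$ and $r_j^+>\rho$.* Then $j\in\mathcal I$ and the roots are real, with $r_j^-<\rho<r_j^+$. This case requires $a>\tau_{\rm sh}$, so (9) gives $v_j\ge a$.

The operator $S-r_j^+$ is invertible on $\ell^2_\rho$. Since $r_j^-<\rho$, the recursion

$$(S-r_j^-)\sigma=-(S-r_j^+)^{-1}u,\qquad\sigma_0=0,$$

defines a nonzero $\sigma\in\ell^2_\rho$ with $p_j(S)\sigma=-u$. Then $c=(S-1)\sigma$ and $d=-b_j\sigma$ solve (6), with $d_0=0$.

Let $P=-p_j(\rho)\ge as$, and define the monic polynomial

$$\pi(z)=p_j(z)+Pz/\rho=(z-\rho)(z-v_j/\rho).$$

For $z=\rho e^{i\psi}$ we have $\operatorname{Re}(\pi(z)/z)=-(\rho+v_j/\rho)(1-\cos\psi)$ and $|z-1|^2=s^2+2\rho(1-\cos\psi)$. Consequently,

$$|p_j|^2-a^2|z-1|^2-|\pi|^2=P^2-a^2s^2+2(1-\cos\psi)\big[P(\rho^2+v_j)-a^2\rho\big].\tag{13}$$

Since $s\ge a$ and $v_j\ge a$,

$$P(\rho^2+v_j)\ge a^2(\rho^2+s)=a^2(\rho+s^2)>a^2\rho.$$

So (13) is positive for $z\ne\rho$.

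Extend $\sigma$ by zero to negative times. Then $(S-1)\sigma$ vanishes at negative times. Both $p_j(S)\sigma$ and $\pi(S)\sigma$ equal $\sigma_1$ at time $-1$ and vanish earlier. Parseval's identity on $\mathbb Z$ and (13) give

$$\|u\|_\rho^2+\rho^2\sigma_1^2-a^2\|c\|_\rho^2>\sum_{k\in\mathbb Z}\rho^{-2k}(\pi(S)\sigma)_k^2\ge\rho^2\sigma_1^2.\qquad∎$$

By duality, no nonzero decaying adjoint solution is orthogonal to the random directions.

**Lemma 4.2.** Assume (9), and let $\|H_k\|\le L$. If $\lambda^k=A(H_k)^\top\lambda^{k+1}$ for all $k\ge0$, $\lambda^k\to0$, and $\lambda^0\perp\mathcal U\times\{0\}$, then $\lambda^k=0$ for all $k$.

*Proof.* Let $w^k$ be $\rho^{2k}$ times the first block of $\lambda^{k+1}$. Then $w\in\ell^2_\rho$. Suppose $w\ne0$, and take $X^k=(\xi^k,\eta^k)$ from Lemma 4.1. It satisfies $X^{k+1}=A(H_k)X^k+(\alpha H_k\xi^k-w^k,0)$. The pairing $\langle\lambda^k,X^k\rangle$ vanishes at $k=0$ and tends to zero. Summing its increments gives

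$$0=\sum_k\rho^{-2k}\langle w^k,\alpha H_k\xi^k-w^k\rangle\le a\|w\|_\rho\|\xi\|_\rho-\|w\|_\rho^2<0,$$

a contradiction. So $w=0$. The adjoint recursion then makes the second block of $\lambda^k$ constant, hence zero. ∎

*Proof of Theorem 3.2.* Fix the component of $\mathbf x^0$ in $\mathcal U^\perp$, and regard the iterates as $C^1$ functions of its component $\mathbf u\in\mathcal U$. Let $\mathbf x^*$ be a consensual strict saddle and $H_*=\nabla^2F(\mathbf x^*)$.

*Instability* (compare [1, Lemma 4.1] and [7]). Consider the symmetric matrix $zI-W+B/(z-1)+\alpha H_*$ for $z>1$. It is positive definite for large $z$. For $z$ near $1$, its quadratic form is negative at $\mathbf 1\otimes x$, where $x$ is a direction of negative curvature of $f$. So it is singular for some $z>1$, and this $z$ is an eigenvalue of $A(H_*)$.

*Local cones.* Choose $1<\mu_0<\mu_1$ below the moduli of all eigenvalues of $A(H_*)$ outside the closed unit disc. We use the usual cone construction [15]. Split the space into the unstable and center-stable subspaces, give each an adapted norm, and let $|X|_*=\max\{|X_u|,|X_{cs}|\}$ and $\mathcal C=\{|X_u|\ge|X_{cs}|\}$. For all $M$ close enough to $A(H_*)$,

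$$X\in\mathcal C\ \Rightarrow\ MX\in\mathcal C,\ |MX|_*\ge\mu_1|X|_*;\qquad MX\notin\mathcal C\ \Rightarrow\ |MX|_*\le\mu_0|X|_*.\tag{14}$$

The same holds for $M^\top$, with its own norm and cone. Choose a closed ball $\mathcal B$ about $\mathbf x^*$ on which $A(\nabla^2F)$ stays in a convex neighborhood of $A(H_*)$ where both statements hold. We show that each closed set

$$E_N=\{\mathbf u:\mathbf x^k(\mathbf u)\in\mathcal B\text{ for all }k\ge N\}$$

is null in $\mathcal U$.

*Slow tangent growth.* For $\mathbf u,\mathbf u'\in E_N$, let $X^k$ be the difference of the two states of (4). It is bounded, because (4) expresses $\mathbf y^k$ through $\mathbf x^k$ and $\mathbf x^{k+1}$. For $k\ge N$ it evolves by matrices $A(H)$, with $H$ an average of Hessians in $\mathcal B$. By (14) it cannot lie in $\mathcal C\setminus\{0\}$ at such a time. Hence $\|X^k\|\le C\mu_0^k\|\mathbf u-\mathbf u'\|$.

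Suppose $E_N$ has positive measure, and let $\mathbf u\in E_N$ be a Lebesgue density point. Every direction in $\mathcal U$ is a limit of secant directions of $E_N$ at $\mathbf u$. With $A_k=A(\nabla^2F(\mathbf x^k(\mathbf u)))$, it follows that

$$\|A_{k-1}\cdots A_0(\xi,0)\|\le C\mu_0^k\|\xi\|\qquad(\xi\in\mathcal U).\tag{15}$$

*A decaying adjoint solution.* Take $\ell\ne0$ in the cone for the transposes. For $K>N$, consider the vectors $A_k^\top\cdots A_{K-1}^\top\ell$, scaled so that the one with $k=N$ has norm one. By (14), those with $N\le k\le K$ have norm at most $\mu_1^{N-k}$. A diagonal subsequence as $K\to\infty$ gives a solution of $\lambda^k=A_k^\top\lambda^{k+1}$ with $\lambda^N\neq0$ and $\lambda^k=O(\mu_1^{-k})$. By (15), for $\xi\in\mathcal U$,

$$\langle\lambda^0,(\xi,0)\rangle=\langle\lambda^k,A_{k-1}\cdots A_0(\xi,0)\rangle\to0.$$

This contradicts Lemma 4.2, so $E_N$ is null.

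As in [16], the interiors of countably many balls $\mathcal B$ cover all consensual strict saddles. Hence the set of $\mathbf u$ leading to one of them is null. Integrating over the component in $\mathcal U^\perp$ proves the first claim. The second follows from Theorem 3.1. ∎

### D. Proof of Theorem 3.3

We first solve a control problem for (5). We then realize the controls, in reverse order, as Hessians along a trajectory of EXTRA.

Fix $a\in(\tau_{\mathcal I},\alpha L)$ and $n=5$. Call a trajectory of (5) *admissible* if $\|w_i^k\|\le a\|\xi_i^k\|$ for every agent $i$ and time $k$.

**Lemma 4.3.** A finite admissible trajectory leads from $(q_1\otimes e_1,0)$ to a state with $\xi\perp\mathcal U$.

*Proof.* Write $\mathbb R^5=\mathbb C\times\mathbb C\times\mathbb R$. System (5) acts on the three factors separately. Scalings and orthogonal maps of $\mathbb R^5$ preserve admissibility and the target condition, so we identify states related by them.

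A *pair* is $(j,z)$ with $z\ne0$ and $|\phi_j(z)|<a$. Let $E(j,z)$ be the mode-$j$ state $(c,d)=(1,b_j/(1-z))$ in the first factor, with $d=0$ if $j=1$. The feedback $w=-\phi_j(z)\xi$ produces the admissible *exponential trajectory* $z^kE(j,z)$. Our initial state is $E(1,1)$. In mode $1$ we consider only states with $d=0$.

*Step 1: local moves.* Inputs $u_0,u_1$ in (6) displace $(c_2,d_2)$ by $(-\omega_ju_0-u_1,\,b_ju_0)$. So two inputs produce any displacement within the mode, with size proportional to that displacement. The inequality defining a pair is strict. Hence any mode-$j$ state near $E(j,z)$ can be steered admissibly to $z^2$ times any other such state.

*Step 2: pulses.* For each agent $i$ there is a real scalar trajectory of (5), called a *pulse at $i$*, with three properties:

- it starts at the zero state and returns to it in finite time;
- its input acts only at agent $i$;
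- $\xi_l^k\ne0$ for every agent $l$ at both times $k=2m,2m+1$.

To construct it, put $\chi(z)=(z-1)\prod_{j\ge2}p_j(z)$, let $\delta$ be the unit impulse at time $2m$, and apply the input $-\chi(S)\delta$ at agent $i$. The response in mode $1$ is $c=(q_1)_i\prod_{j\ge2}p_j(S)\delta$. In mode $j\ge2$ it is $c=(S-1)\sigma$, $d=-b_j\sigma$, where $\sigma=(q_j)_i(\chi/p_j)(S)\delta$.

These sequences are supported in $[1,2m]$. The sum of $c$ over time is zero for $j\ge2$, so $\sum_k\xi_l^k=\frac1m\prod_{j\ge2}b_j\neq0$ for every $l$. Each agent therefore has a nonzero response at some time. A generic linear combination of the delays of this trajectory by $0,\dots,2m$ steps is a pulse.

*Step 3: changing modes.* If $(j,z)$ and $(j',z')$ are pairs with $|z|<|z'|$, then $E(j',z')$ is reachable from $E(j,z)$. Choose $\mu\in(|z|,|z'|)$ and agents $i,i'$ with $(q_j)_i\ne0$ and $(q_{j'})_{i'}\ne0$. Use the three factors as follows.

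- In the first, follow $z^kE(j,z)$. Cancel it with inputs of size $O(|z|^K)$ at times $K,K+1$.
- In the second, use inputs of size $O(\varepsilon^2)$ at times $2m,2m+1$ to create the trajectory $\varepsilon^2z'^kE(j',z')$. Follow it thereafter.
- In the third, run $\varepsilon$ times a pulse at $i$. Later run $\mu^K$ times a pulse at $i'$, delayed by $K-2m$ steps.

Admissibility requires the sum of $a^2|\xi_l^k|^2-|w_l^k|^2$ over the factors to be nonnegative. Exponential trajectories contribute nonnegative terms.

During the first pulse, the deficit at agent $i$ is $O(\varepsilon^2)$, and the first factor has a surplus of order one there. Any other agent has a deficit only at times $2m,2m+1$. It is $O(\varepsilon^4)$, and the pulse supplies a surplus of order $\varepsilon^2$. Fix $\varepsilon$ small enough to cover these deficits.

During the second pulse, the deficit at $i'$ is $O(\mu^{2K})$, against a surplus of order $\varepsilon^4|z'|^{2K}$. Other agents have a deficit only at times $K,K+1$. It is $O(|z|^{2K})$, against a surplus of order $\mu^{2K}$. So the trajectory is admissible for large $K$. At its end only the second factor is nonzero, as required.

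*Step 4: descending through the spectrum.* Let $\rho_*$ be the infimum of $|z|$ over pairs reachable from $E(1,1)$. By Step 1, $\rho_*<1$. By Step 3, every pair with $|z|>\rho_*$ is reachable.

Suppose $\rho_*\ge r_{\mathcal I}$. Then $\Gamma(\rho_*)\le\tau_{\mathcal I}<a$, so some pair has $|z|=\rho_*$. A nearby pair of larger modulus is reachable, and Step 1 leads from it to one of modulus below $\rho_*$. This is a contradiction. Hence $\rho_*<r_{\mathcal I}$.

*Step 5: reaching the target.* Let $j\ge2$ attain the maximum defining $r_{\mathcal I}$. If $j\notin\mathcal I$, take a root $z$ of $p_j$ of modulus $r_j^+$. Then $E(j,z)$ is reachable and has $\xi\perp\mathcal U$.

If $j\in\mathcal I$, both roots of $p_j$ have modulus greater than $\rho_*$. For $z$ near one root, $z'=1+b_j/(z-1)$ is near the other, and $\phi_j(z')=\phi_j(z)$. The function $z'/z$ is holomorphic and nonconstant, so we can arrange $|z|\ne|z'|$. Exchanging names if necessary, let $|z|<|z'|$.

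By Steps 4 and 1, the state $E(j,z)-(z/z')^KE(j,z')$ is reachable for large $K$. From it, $K$ steps of the feedback $w=-\phi_j(z)\xi$ give $\xi=0$. ∎

*Proof of Theorem 3.3.* Let the trajectory of Lemma 4.3 have $N$ steps. For each $i,l$ there is a symmetric matrix $G_i^l$ with $\alpha G_i^l\xi_i^l=w_i^l$ and $\|G_i^l\|\le a/\alpha<L$. Indeed, a multiple of a reflection or of the identity will do.

Put $H_i^k=G_i^{N-1-k}$, $H_k=\bigoplus_iH_i^k$, and $\lambda^{N-l}=(\xi^l,\sum_{t<l}\xi^t)$. Since $\eta^l=-B\sum_{t<l}\xi^t$, substitution gives

$$\lambda^k=A(H_k)^\top\lambda^{k+1}\ \ (k<N),\qquad\lambda^N=(q_1\otimes e_1,0),\qquad\lambda^0\perp\mathcal U\times\{0\}.\tag{16}$$

*The functions.* Let $g$ be smooth and even, with $g''=-1$ on $[0,1]$, $g''=1$ on $[2,\infty)$, and $g''$ nondecreasing in between. For $x=(x_{(1)},\dots,x_{(5)})$ put

$$f_0(x)=\varepsilon\Big(g(x_{(1)})+\tfrac12\sum_{l=2}^5x_{(l)}^2\Big),\qquad Q=\varepsilon\operatorname{diag}(-1,1,1,1,1).$$

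Choose $\varepsilon>0$ so small that $\alpha\varepsilon<\min\{a,1\}$ and the roots of $p_j(z)\pm\alpha\varepsilon(z-1)$, $j\ge2$, lie in the open unit disc. The distinct points $o^k=(1-\alpha\varepsilon)^ke_2$ form a gradient descent trajectory of $f_0$ converging to $0$.

Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. The cutoff $\zeta_R(x)=\zeta(R^{-1}\log\|x\|)$ equals $1$ near $0$ and is supported in $\|x\|\le e^{-R}$. It satisfies $\|x\|\|\nabla\zeta_R\|+\|x\|^2\|\nabla^2\zeta_R\|=O(1/R)$. Define

$$f_i(x)=f_0(x)+\tfrac12\sum_{k<N}\zeta_R(x-o^k)\,(x-o^k)^\top(H_i^k-Q)(x-o^k).$$

For large $R$, the supports are disjoint and stay away from $\{o^k:k\ge N\}\cup\{0\}$. On the $k$-th support,

$$\nabla^2f_i=\zeta_RH_i^k+(1-\zeta_R)Q+O(1/R),\qquad\nabla f_i=\nabla f_0+O(e^{-R}).$$

Thus, for large $R$, $\|\nabla^2f_i\|\le L$ everywhere, and $f$ has the same three nondegenerate critical points as $f_0$.

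*The basin.* Since $\nabla f_i(o^k)=Qo^k$, the states $(\mathbf 1\otimes o^k,0)$ form a trajectory of (4). Near it, the first $N$ steps are exactly affine, with linear parts $A(H_k)$. By (16), every $\mathbf x^0\in\mathcal U$ close to $\mathbf 1\otimes o^0$ gives $\langle q_1\otimes e_1,\mathbf x^N\rangle=0$.

From time $N$ on, within a fixed distance of the reference trajectory, (4) is linear with all local Hessians equal to $Q$. The disagreement modes of this linear system are exponentially stable by the choice of $\varepsilon$. The average is multiplied by $I-\alpha Q$ at each step, so its first coordinate stays zero and the others decay. A sufficiently small deviation therefore stays in this region and tends to zero. Hence $\mathbf x^k\to0$. ∎

## V. Examples

**Numerical values.** Take $L=1$ and $J=\frac1m\mathbf 1\mathbf 1^\top$.

For $W=J$ and $\theta=\frac12$, inequality (11) is attained on the relevant circle. The threshold is the real root of $16t^3-16t^2+8t-1$, about $0.1761$, whereas (3) allows $\alpha<0.0082$. Proposition 4.1 of [1] fails for $0.177\le\alpha<0.5$, although $W$ averages exactly.

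For $W=\frac12(I+J)$ and $\theta=0.01$, condition (3) requires $\alpha<0.00034$. With independent starts, Theorem 3.2 gives second-order convergence for $\alpha\le0.035$, and saddle avoidance holds exactly up to $\tau_{\rm ind}\approx0.2396$. A shared start can already fail at $\alpha=0.0103$.

**A nonatomic law does not suffice.** Theorem 3.2 of [1] assumes only that the law of $\mathbf x^0$ has no atoms. Give every agent the function $f_0$ of Section IV-D, and use a shared Gaussian start on the line $\mathbb Re_2$. This law has no atoms, yet for every small step-size the iterates converge to the saddle. This is the reason for Definition 2.2.

**Assumption 2.3 cannot simply be omitted.** Without it, even the distance to the set of second-order stationary points may fail to tend to zero. We adapt the classical spiralling example (see [12]).

In cylindrical coordinates $(R,\varphi,t)$ on $\mathbb R^3$, put $u=1/(R-1)$ and $\sigma=u-\varphi$. Let $h=\exp(-u+2\sin\sigma)$ for $R>1$ and $h=0$ otherwise. Let $c$ be smooth and $2\pi$-periodic, with $|c|\le1$, $c(0)=-1$, and $c=1$ outside the arcs $|\varphi-2\pi l|\le\ell$, where $\ell<1$. Give every agent the same smooth function, equal to $h+\frac12c(\varphi)t^2$ near the unit circle and to $\|x\|^2$ outside a compact set. With a shared start, EXTRA is gradient descent on this function. Fix any $\alpha\le\frac12$.

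Lift $\varphi$ to $\mathbb R$, and consider the region $\varphi\ge\varphi_0$, $|\sigma+\pi/3|\le0.1$, $|t|\le e^{-\varphi}$. One step there gives, uniformly as $\varphi_0\to\infty$,

$$\Delta\varphi=\alpha h(2\cos\sigma+o(1)),\quad\Delta\sigma=-\alpha hu^4(2\cos\sigma-1+o(1)),\quad t^+=(1-\alpha c(\varphi))t.$$

So the bound on $\sigma$ is preserved, and the increment of $e^\varphi$ lies between two absolute positive multiples of $\alpha$.

Start with $\varphi\in(\varphi_0,\varphi_0+1)$, where $\varphi_0$ is a large odd multiple of $\pi$. Reaching the arc about $2\pi l$ takes at least a constant times $e^{2\pi l}/\alpha$ steps, and crossing it takes $O(\ell e^{2\pi l}/\alpha)$ steps. For a small absolute $\ell$, at most $k/4$ of the first $k$ steps therefore lie in these arcs. Thus $|t^k|\le e^{-\alpha k/2}|t^0|$.

Since $e^{\varphi^k}$ grows at most linearly, induction keeps the iterates in the region when $|t^0|$ is small. Then $\varphi^k\to\infty$ with vanishing increments. So, from an open set of shared starts, the iterates accumulate at the strict saddle $(1,0,0)$. This point has positive distance from the closed set of second-order stationary points.

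## VI. Conclusions

The step-size up to which EXTRA avoids strict saddles depends on the mixing spectrum and on which network modes are randomized. Formula (7) gives it exactly throughout the range $\alpha L\le\lambda_{\min}(V)$. For the standard mixing matrices it is, without that restriction, the exact threshold for almost sure second-order convergence, and is close to $\alpha L=\gamma/6$ when $\gamma\le1$. For small $\theta$, independent starts raise the avoidance threshold from order $\theta$ to order $\gamma$. The window described in Remark 2 remains open.
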